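# Discrete potential mean field games with hard constraints: resolution in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of discrete time and finite state potential mean field games with an entropic running cost, a local congestion term and a price. Both couplings may encode hard constraints. Let $N$ be the number of admissible transitions, over all time steps. We show that an equilibrium can be computed with accuracy $\varepsilon$ in $N^{1+o(1)}$ operations, up to a power of the horizon and to logarithmic factors in $1/\varepsilon$ and in the data. Our main result removes the power of the horizon for congestion games, on an arbitrary transition graph, when the equilibrium density is known up to a bounded factor or when the cumulated congestion cost is bounded. It extends to Cournot interactions. The proof replaces the entropy of a Markov chain by a separable cost on a random multiscale network. In contrast, two time steps with a quadratic running cost are as hard as linear programming.

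## 1 Introduction

Mean field games (MFGs), due to J.-M. Lasry and P.-L. Lions [19] and to M. Huang, R. Malhamé and P. Caines [18], describe equilibria within a continuum of identical agents. Fully discrete models go back to D. Gomes, J. Mohr and R. R. Souza [13]. In [6], J. F. Bonnans, P. Lavigne and L. Pfeiffer introduced discrete potential games in which the agents interact through a congestion term and a price, possibly under hard constraints. They established a duality theory and applied primal-dual and augmented Lagrangian methods. Their work leads to a basic question: how much does it cost to solve such a game accurately?

A best response to given coupling terms costs $O(N)$ operations, by dynamic programming. We show that, in wide generality, an equilibrium costs hardly more.

**Framework.** We consider the model of [6] with a local congestion potential. The running cost is the sum of a linear term and of an entropy with an arbitrary weight $\sigma>0$. This cost appears in [13], in the approximation of first-order games [16], and in the variational formulation of second-order games [5].

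The available methods are of three kinds.

- Sinkhorn iterations handle hard constraints [5, 15], but their general complexity bounds are polynomial in $1/\varepsilon$ [12], as are those of the recent mirror-prox method [4]. The mesh-independent rates of [20] require smooth couplings.
- The ellipsoid method gives polynomial algorithms for related transport problems [3]. Interior-point methods for linear programs with the same staircase structure cost $N$ times a power of the number of states [11].
- Flow problems with a convex cost on each arc can be solved accurately in almost linear time [7, 8]. This covers the games without price for which $\sigma=0$ or $T=1$.

The last result does not apply when $\sigma>0$ and $T\ge2$. The entropy of a Markov chain with flow $w$ and distribution $m$ is $\sum w\ln w-\sum m\ln m$, so it puts a concave cost on every state. To our knowledge, no almost linear algorithm of high accuracy has been published for this problem.

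**Contributions.** Our main result is Theorem 2.3. Without price, it solves the game in $KN^{1+o(1)}$ operations, up to logarithmic factors. One can always take for $K$ the horizon $T$. One can also take the ratio between an upper and a lower bound on the density, or a bound on the cumulated congestion cost measured in units of $\sigma$. The last two choices do not involve the horizon. They yield an almost optimal complexity for discretized second-order games with bounded, possibly discontinuous, local couplings, or with two-sided density constraints. No assumption is made on the set where the constraints are active, nor on the mixing of the chain. A smooth price costs an explicit condition number, and hard constraints on the demand cost a power of $T$.

The key step is the construction, around a given Markov chain, of a network of almost linear size whose arcs are pieces of trajectories of all dyadic lengths. A separable cost on this network majorizes the potential. We prove that it also captures a fixed fraction of the optimality gap, whatever the constraints.

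Several ingredients come from other fields. The random pairing of Algorithm 1 is the one used in [9] for directed Laplacians, and the induction in Proposition 4.2 is inspired by [1]. The decomposition in Proposition 4.4 is a pathwise version of the nonlinear interpolation used for obstacle problems [23]; we estimate it with forward and backward martingales, as in [22]. The dual trust region of Section 5.2 follows [10]. The linearization of Section 5.3 was used in [2] for an inference problem, and we analyze it by relative strong convexity [21].

**Organization of the article.** Section 2 presents the game and the main result. Section 3 formulates the potential problem on a network. Section 4 is devoted to the multiscale network. Section 5 describes the algorithms and proves the main result. Section 6 treats second-order games and the quadratic running cost.

## 2 Discrete mean field games

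### 2.1 Notation

**Sets.** Let $T\ge1$ and let $S_0,\dots,S_T$ be finite sets. We are given $N$ admissible transitions $(t,x,y)$, with $x\in S_t$ and $y\in S_{t+1}$. Every state has a successor if $t<T$ and a predecessor if $t>0$. We denote by $\Delta(t,x)$ the set of probability measures on the successors of $(t,x)$. The Fenchel transform of $g$ is $g^\star$, and $\mathrm{KL}$ is the Kullback-Leibler divergence.

**Complexity.** We count operations on real numbers. Exponentials, logarithms, integer parts and uniform random draws have unit cost. So do the evaluations of the one-dimensional potentials below and of their proximity operators.

A parameter $R$ is introduced in Assumption 2.2. A quantity is *polynomial* if it is bounded by $R^{O(1)}$, and $\tilde O$ hides a factor $(\ln R)^{O(1)}$. A quantity is computed *with high accuracy* if the error can be made smaller than $R^{-c}$ for any prescribed constant $c$. A *small* parameter is a sufficiently high fixed power of $1/R$.

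### 2.2 Coupled system

**Data and assumptions.** We fix an initial distribution $m_0>0$ on $S_0$, two real functions $\alpha$ and $\beta$ of the transitions, and $\sigma>0$. We set
$$
\ell(t,x,\rho)=\sum_y\rho(y)\big(\beta(t,x,y)+\sigma\ln\rho(y)\big),\qquad Aw(t)=\sum_{x,y}\alpha(t,x,y)w(t,x,y).
$$

**Assumption 2.1 (Convexity).** *The potentials $F(t,x,\cdot)$ and $\phi(t,\cdot)$, from $\mathbb R$ to $\mathbb R\cup\{+\infty\}$, are proper, convex and lower semicontinuous, and $F(0,\cdot,\cdot)=0$.*

The coupled system of [6], denoted (MFG), has unknowns $(m,\pi,u,\gamma,P)$ and reads
$$
\begin{aligned}
&\text{(i)}&&u(t,x)=\gamma(t,x)+\min_{\rho\in\Delta(t,x)}\Big\{\ell(t,x,\rho)+\sum_y\rho(y)\big(\alpha(t,x,y)P(t)+u(t+1,y)\big)\Big\},\\
&&&u(T,x)=\gamma(T,x),\\
&\text{(ii)}&&\pi(t,x,\cdot)\text{ attains this minimum},\\
&\text{(iii)}&&m(t+1,y)=\textstyle\sum_x m(t,x)\pi(t,x,y),\qquad m(0,\cdot)=m_0,\\
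&\text{(iv)}&&\gamma(t,x)\in\partial F(t,x,m(t,x)),\\
&\text{(v)}&&P(t)\in\partial\phi(t,A[m\pi](t)).
\end{aligned}
$$
The domains of $F$ and $\phi$ encode the hard constraints.

**Assumption 2.2 (Size).** *System (MFG) has a solution $(m^*,\pi^*,u^*,\gamma^*,P^*)$. Given an accuracy $\varepsilon>0$, we know a number $R\ge2$ which bounds $N$, $1/\varepsilon$, $\sigma$, $1/\sigma$, $1/m_0$, $|\alpha|$, $|\beta|$, $|\gamma^*|$ and $|P^*|$.*

Existence holds, for instance, under the qualification condition of [6, Section 4]. The number $R$ enters our bounds only through its logarithm.

### 2.3 Main result

We call *$\varepsilon$-solution* a quintuplet which satisfies (i)-(iii) exactly and for which, in every coordinate,
$$
\operatorname{dist}\big(m,\partial F^\star(\gamma)\big)\le\varepsilon,\qquad \operatorname{dist}\big(A[m\pi],\partial\phi^\star(P)\big)\le\varepsilon,\qquad |m\pi-m^*\pi^*|\le\varepsilon .
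$$
The first two quantities are residuals used in [6, Section 6.4].

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold. Let $K$ be any of the following numbers:*

- *(a) $K=T$;*
- *(b) $K=\Lambda$, if we know $\Lambda\ge1$ and $\eta(t,x)\ge1/R$ such that $\eta\le m^*\le\Lambda\eta$ for $t\geq1$;*
- *(c) $K=1+\sigma^{-1}\sum_t\bar\gamma(t)$, if we know numbers $\bar\gamma(t)$ such that $|\gamma^*(t,\cdot)|\le\bar\gamma(t)$.*

*Then an $\varepsilon$-solution can be computed, with probability at least $1-1/R$, in the following number of operations.*

1. *If $\phi=0$: $\ \tilde O(KN^{1+o(1)})$.*
2. *If each $\phi(t,\cdot)$ has an $L_\phi$-Lipschitz derivative, with $0<L_\phi\le R$: $\ \tilde O((1+\kappa)KN^{1+o(1)})$, where $\kappa=L_\phi\sigma^{-1}\sum_t\max_{x,y}\alpha(t,x,y)^2$.*
3. *For arbitrary $\phi$: $\ \tilde O(T^{O(1)}N^{1+o(1)})$.*

**Remark 2.4.**

- Conditions (b) and (c) can be guaranteed by the data. The first holds if $\operatorname{dom}F\subseteq[\eta,\Lambda\eta]$, and the second if $F(t,x,\cdot)$ is $\bar\gamma(t)$-Lipschitz.
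- Without price, the bounds (a) and (b) depend only logarithmically on $\sigma$. They remain valid arbitrarily close to the linear costs used in the examples of [6].
- The algorithms rely on [7], and we make no claim about their practical speed. We do not know whether $K=1$ is always possible.

Since (a) is always available, we assume from now on that $K\le T$.

## 3 Potential problem and network formulation

### 3.1 Flows

We replace each state $(t,x)$, $t\ge1$, by an entrance and an exit, joined by a *state arc*. A state at time $0$ is its own exit. Each transition $(t,x,y)$ gives an arc from the exit of $(t,x)$ to the entrance of $(t+1,y)$. We merge the exits at time $T$ and append a path, so that the number of layers of arcs is a power of two, $2^L<4T$. The resulting set of arcs $E$ has size $O(N)$. An arc $e$ goes from $e^-$ to $e^+$.

Let $W$ be the set of *flows*, that is, of vectors $w\in\mathbb R_+^E$ which emit $m_0$ and are conserved at all intermediate vertices. The value of $w$ on a state arc is denoted $m_w(t,x)$. For any $w\in\mathbb R^E$, we also write $m_w(v)$ for the outflow of a vertex $v$ (the inflow, for the last vertex). We denote by $\|w\|$ the maximum over the layers of the $\ell^1$ norm of $w$.

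A flow $\bar w\ge R^{-2}$ can be computed in $O(N)$ operations. Indeed, choose one predecessor and one successor for each state, so that each transition extends to a complete path. Send the mass $\min m_0/N$ along each of these $N$ paths, and the rest of $m_0$ along the successors. Two sweeps in time give the resulting flow.

For $w\in\mathbb R_+^E$ we set $\pi_e=w_e/m_w(e^-)$ and
$$
H(w)=\sum_e w_e\ln\pi_e .
$$
This function is convex, as a sum of perspective functions. Only the transitions contribute to it. The potential problem of [6] is the minimization over $W$ of
$$
\sigma H(w)+\langle\beta,w\rangle+\sum_{t,x}F(t,x,m_w(t,x))+\sum_t\phi(t,Aw(t)).
$$

Given $(\gamma,P)$, equations (i)-(iii) are solved in $O(N)$ operations. The *best response* $m\pi$ is the flow which minimizes $\sigma H(w)+\langle\beta,w\rangle+\langle\gamma,m_w\rangle+\langle P,Aw\rangle$. Conditionally on the initial state, it gives each path a probability proportional to
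$$
\exp\Big(-\frac1\sigma\sum(\beta+\alpha P+\gamma)\Big),\tag{3.1}
$$
where the sum is taken along the path.

### 3.2 Kullback-Leibler divergence

Let $w$ be a positive flow. For $w'\in\mathbb R_+^E$, not necessarily a flow, we set $D(w',w)=\sum_ew'_e\ln(\pi'_e/\pi_e)$. Then
$$
H(w')=H(w)+\langle\ln\pi,w'-w\rangle+D(w',w).\tag{3.2}
$$

**Lemma 3.1.** *On $W$, the function $H$ is $1$-strongly convex for $\|\cdot\|$, and $H(w)-\frac1T\sum_{t=1}^{T-1}\sum_xm_w\ln m_w$ is convex.*

*Proof.* If $w$ and $w'$ are positive flows, the Bregman distance $D(w',w)$ is the divergence between the laws of the two Markov chains. It therefore dominates the divergence between their marginals on any layer. Pinsker's inequality gives the first claim, and a summation over $t$ gives the second. Both extend to $W$ by continuity. ∎

We will use two consequences for criteria of the form $\sigma H+g$, with $g$ convex and polynomially Lipschitz. First, high accuracy on the value, over a convex set of flows, implies high accuracy on the minimizer. Second, replacing a flow $w$ by $(1-\zeta)w+\zeta w'$, with $w'\in W$, increases the criterion by at most $\zeta R^{O(1)}$.

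Let $h(c)=(1+c)\ln(1+c)-c$ for $c\ge-1$. We recall that
$$
\tfrac13\min(c^2,|c|)\le h(c)\le c^2.\tag{3.3}
$$
A vector $a\in\mathbb R^E$ is *centered* if $\sum_{e^-=v}w_ea_e=0$ for every $v$. We set
$$
\mathcal E(y)=\max\Big\{\langle y,a\rangle^2\ \Big|\ a\text{ centered},\ \sum_ew_ea_e^2\le1\Big\}.
$$

**Lemma 3.2.** *If $y\ge-w$, then $D(w+y,w)\le\sum_ew_eh(y_e/w_e)$. If $y\ge-w/2$, then $D(w+y,w)\le2\mathcal E(y)$.*

*Proof.* In the first inequality, the difference between the two sides is the sum of the non-negative terms $m_w(v)h(m_y(v)/m_w(v))$ over all vertices but the last. For the second one, bound the divergence by the $\chi^2$ distance at each vertex:
$$
D(w+y,w)\le\sum_e\frac{(y_e-\pi_em_y(e^-))^2}{\pi_e\,m_{w+y}(e^-)}\le2\sum_e\frac{(y_e-\pi_em_y(e^-))^2}{w_e}.
$$
The last sum is the squared norm, in $L^2(w)$, of the projection of $y/w$ on the centered vectors. It equals $\mathcal E(y)$. ∎

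## 4 Multiscale network

In this section we fix a positive flow $w$. The symbol $\mathbb E$ refers to the associated Markov chain, seen as a random sequence of arcs $(e_1,\dots,e_{2^L})$.

### 4.1 Construction

A *block* of level $j$ is a dyadic interval of $\{1,\dots,2^L\}$ of length $2^j$. A *segment* is a path which spans a block. We construct families $\mathcal S_0,\dots,\mathcal S_L$ of segments of levels $0,\dots,L$, with weights $q_s>0$. The same path may occur several times. We set $\varrho(s)=\sum_{e\in s}1/w_e$ and fix $\lambda\in(0,1)$.

**Algorithm 1 (Random pairing).** Set $\mathcal S_0=E$ and $q_e=w_e$. For $j=0,\dots,L-1$:

1. Split the weight of each $s\in\mathcal S_j$ into $\lceil q_s\varrho(s)/\lambda\rceil$ equal *pieces*.
2. Consider each vertex $v$ in the middle of a block of level $j+1$. The pieces ending at $v$ and those starting at $v$ form two sides, each of total weight $m_w(v)$. While pieces remain:
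   - take a piece of smallest remaining weight $d>0$, among both sides;
   - draw a piece on the other side, with probability proportional to its remaining weight;
   - subtract $d$ from both weights, discard the exhausted pieces, and add the concatenation of the two segments to $\mathcal S_{j+1}$, with weight $d$.

A segment $s'$ is stored as two pointers to its halves. We write $s'\succ s$ if $s$ is one of them. By construction,
$$
q_s=\sum_{s'\succ s}q_{s'}\quad(s\notin\mathcal S_L),\qquad\qquad w_e=\sum_{s\in\mathcal S_j,\ s\ni e}q_s .\tag{4.1}
$$

**Lemma 4.1.** *We have $|\mathcal S_j|\le(1+j/\lambda)|E|$.*

*Proof.* By (4.1), $\sum_{s\in\mathcal S_j}q_s\varrho(s)=|E|$. There are thus at most $|\mathcal S_j|+|E|/\lambda$ pieces, and each pairing exhausts one of them. ∎

With heaps and trees of partial sums, a pairing has logarithmic cost. For the value of $\lambda$ below, Algorithm 1 therefore requires $\tilde O(N)$ operations.

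A function of the path is *additive* on a block $I$ if it has the form $X=\sum_{k\in I}x(e_k)$, with $x\in\mathbb R^E$. We denote by $\mathbb E_q$ the expectation with respect to the weights of the segments spanning $I$.

**Proposition 4.2.** *For every constant $c$ there exists $C$ such that, for $\lambda=(C\ln R)^{-6}$, the following holds with probability at least $1-R^{-c}$:*
$$
\mathbb E_qX^2\le2\,\mathbb EX^2\qquad\text{for every block }I\text{ and every }X\text{ additive on }I.\tag{4.2}
$$

*Proof.* Let
$$
V_I(X)=\mathbb E\operatorname{Var}(X\mid\text{first vertex of }I)+\mathbb E\operatorname{Var}(X\mid\text{last vertex of }I),
$$
so that $V_I(X)\le2\mathbb EX^2$. Set $\epsilon_0=1/(16L^2)$ and $\delta_j=2j\epsilon_0\le1/(8L)$. We prove by induction that, on all blocks of level $j$,
$$
|\mathbb E_qX^2-\mathbb EX^2|\le\delta_jV_I(X).\tag{4.3}
$$
This implies (4.2). For $j=0$ the left-hand side vanishes. We now condition on $\mathcal S_j$ and assume that (4.3) holds on the halves $I_1,I_2$ of a block $I$.

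*Step 1: a pointwise bound.* Let $X=\sum x(e_k)$ be additive on some block. Let $g(v)$ be the conditional expectation of the terms which follow the vertex $v$. Set $x'(e)=x(e)+g(e^+)-g(e^-)$, omitting the last term on the first layer of the block. Then $X=\sum x'(e_k)$ and the terms of this sum are orthogonal. Hence $\mathbb EX^2=\sum w_ex'(e)^2$, and the Cauchy-Schwarz inequality gives
$$
X(s)^2\le\varrho(s)\,\mathbb EX^2.\tag{4.4}
$$

*Step 2: the pairing.* Equip the space of additive functions on $I_1$ with the norm $|X|_2=(\mathbb EX^2)^{1/2}$. Its dimension is at most $|E|$. For a piece $i$, let $x_i$ be the vector which represents evaluation on its segment. Define $y_i$ in the same way on $I_2$. By (4.4), a piece of remaining weight at least $d$ satisfies $d|x_i|^2\le\lambda$, or $d|y_i|^2\le\lambda$. Let $G_v$ be the sum of the matrices $x_ix_i^\top$, with their initial weights, over the pieces ending at $v$. The induction hypothesis gives $\sum_vG_v\preceq2\,\mathrm{Id}$.

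During the pairing, let $M_v$ be the weight remaining on each side of $v$, and let $\bar x_v,\bar y_v$ be the weighted means of the remaining vectors. Consider
$$
\Gamma=\sum_{\text{pairs formed}}d\,x_iy_k^\top+\sum_vM_v\bar x_v\bar y_v^\top .
$$
At the end, $\Gamma$ represents the bilinear form $\mathbb E_q[XY]$. At the start, it represents $\mathbb E_\otimes[XY]$, where $\mathbb E_\otimes$ draws the two halves independently given the middle vertex.

Consider a step at $v$ in which the smallest piece $i$ is on the left and $k$ is drawn. If $i$ is the only piece on its side, then so is $k$, and $\Gamma$ is unchanged. Otherwise $M_v\ge2d$. Denoting by $\bar x'$ the mean of the other remaining left pieces, the increment of $\Gamma$ is
$$
\Xi=d\,(x_i-\bar x')(y_k-\bar y_v)^\top .
$$
It has conditional mean zero and operator norm at most $4\lambda$. Since $\bar x'\bar x'^\top\preceq2G_v/M_v$, we have
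$$
\Xi\Xi^\top\preceq8\lambda d\,x_ix_i^\top+16\lambda\frac d{M_v}G_v .
$$
If the smallest piece is on the right, the symmetric formula holds, and the conditional mean of $\Xi\Xi^\top$ is at most $4\lambda(d/M_v)G_v$.

When $n$ pieces remain at $v$, we have $d/M_v\le2/n$, and $n$ decreases at each step. The sum of the ratios $d/M_v$ at $v$ is thus at most $2\mathcal H$, where $\mathcal H=1+\ln((L+1)|E|/\lambda)$. Moreover, a piece is selected as the smallest one at most once. The conditional means of $\Xi\Xi^\top$ therefore add up to at most $80\lambda\mathcal H\,\mathrm{Id}$. The same holds for $\Xi^\top\Xi$.

The matrix Freedman inequality [24, Corollary 1.3] states that a $d_1\times d_2$ martingale, with increments bounded by $b$ and both predictable variations bounded by $s^2$, deviates by $\epsilon_0$ with probability at most $(d_1+d_2)\exp(-\epsilon_0^2/(2s^2+2b\epsilon_0/3))$. We have $L=O(\ln R)$ and $\mathcal H=O(\ln(CR))$. For $C$ large enough, we obtain
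$$
|\mathbb E_q[XY]-\mathbb E_\otimes[XY]|\le\epsilon_0|X|_2|Y|_2\tag{4.5}
$$
for all $X$ and $Y$, outside an event of probability $2^{-L}R^{-c}$.

*Step 3: conclusion.* Let $v$ now denote the random middle vertex. An additive function on $I$ can be written $Z=X+Y+g(v)$, where $X$ and $Y$ are additive on $I_1$ and $I_2$ and $\mathbb E[X|v]=\mathbb E[Y|v]=0$. By the Markov property, $Y$ is orthogonal to all functions of the first half of the path, and $X$ to all functions of the second half. It follows that
$$
V_I(Z)=V_{I_1}(X+g)+V_{I_2}(Y+g)\ge|X|_2^2+|Y|_2^2 .
$$
We have $Z^2=(X+g)^2+(Y+g)^2-g^2+2XY$, and $v$ has the same law under $\mathbb E$ and $\mathbb E_q$. Hence
$$
|\mathbb E_qZ^2-\mathbb EZ^2|\le\delta_jV_I(Z)+2|\mathbb E_q[XY]| .
$$
By (4.3), the symmetric form $(\mathbb E_q-\mathbb E)[XX']$ has norm at most $2\delta_j$ on $I_1$. Taking $X'=\mathbb E_q[X|v]$, we obtain $|\mathbb E_q[X|v]|_2\le2\delta_j|X|_2$. The same holds for $Y$, so that
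$$
|\mathbb E_\otimes[XY]|\le4\delta_j^2|X|_2|Y|_2\le\epsilon_0|X|_2|Y|_2 .
$$
With (4.5), this gives $2|\mathbb E_q[XY]|\le2\epsilon_0V_I(Z)$, which proves (4.3) on $I$. There are fewer than $2^L$ blocks of positive level, which concludes the proof. ∎

### 4.2 A separable model

Consider the criterion
$$
J(w')=\sigma H(w')+\sum_eg_e(w'_e),\tag{4.6}
$$
where the functions $g_e$ are convex. In this subsection their domains are contained in $[\underline w,1]$, for some $\underline w>0$, and $J(w)<\infty$. We set
$$
\psi_e(c)=\frac{g_e(w_e(1+c))-g_e(w_e)}{w_e}+\sigma c\ln\pi_e .
$$
We also set $h_s=h$ for $s\in\mathcal S_0$. On the other levels, $h_s(c)=4c^2$ if $|c|\le1/2$, and $h_s(c)=+\infty$ otherwise.

The *multiscale network* has the same vertices as before, and one arc for each segment, from its first to its last vertex. For a vector $z$ indexed by the segments, we write $c_s=z_s/q_s$ and
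$$
(B_jz)_e=\sum_{s\in\mathcal S_j,\ s\ni e}z_s,\qquad B=\sum_{j=0}^LB_j,\qquad \mathcal M(z)=\sum_sq_s\Big(\sum_{e\in s}\psi_e(c_s)+\sigma h_s(c_s)\Big).
$$
The function $\mathcal M$ is convex and separable. The vectors $z$ and $Bz$ have the same divergence, so $z$ is a circulation if and only if $Bz$ is one. Let $p=L+1$.

**Proposition 4.3.** *Assume (4.2). If $z$ is a circulation with $\mathcal M(z)<\infty$, then $w+Bz/p$ is a flow and*
$$
J(w+Bz/p)\le J(w)+\mathcal M(z)/p .
$$

*Proof.* By (4.1), $(B_jz)_e/w_e$ is a convex combination of the numbers $c_s$, for $s\in\mathcal S_j$ containing $e$. Jensen's inequality and (3.2) give
$$
J(w+B_jz)-J(w)\le\sum_{s\in\mathcal S_j}q_s\sum_{e\in s}\psi_e(c_s)+\sigma D(w+B_jz,w).
$$
We claim that $D(w+B_jz,w)\le\sum_{\mathcal S_j}q_sh_s(c_s)$. For $j=0$ this is Lemma 3.2. Let $j\ge1$ and let $a$ be centered. The variables $a(e_k)$ are orthogonal, so (4.2) yields
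$$
\langle B_jz,a\rangle^2=\Big(\sum_{s\in\mathcal S_j}q_sc_s\sum_{e\in s}a_e\Big)^2\le2\Big(\sum_{s\in\mathcal S_j}q_sc_s^2\Big)\sum_ew_ea_e^2 .
$$
Since $B_jz\ge-w/2$, the claim follows again from Lemma 3.2. It remains to average over $j$, using the convexity of $J$ on $\mathbb R_+^E$. ∎

The next result is a converse. We set $\nu=4+4\ln(1/\underline w)$.

**Proposition 4.4.** *Assume (4.2). Let $\hat w$ be a flow with $J(\hat w)<\infty$ and $m_{\hat w}(v)\le\Lambda m_w(v)$ for every vertex $v$. Let $\theta=1/(2048\,\nu p^3\Lambda)$. There exists a circulation $z$ such that*
$$
\mathcal M(\theta z)\le\theta\big(J(\hat w)-J(w)\big).
$$
*The inequality remains true if each $\psi_e(c)$ is replaced by $\frac12\psi_e(2c)$ in $\mathcal M$.*

*Proof.* Write $D=D(\hat w,w)$ and
$$
f_e=\hat w_e/w_e-1,\qquad r_v=m_{\hat w}(v)/m_w(v),\qquad d_v=r_v-1 .
$$
We have $|d_v|\le\Lambda$, and $d$ vanishes on the first and last layers of vertices.

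*Step 1: decomposition.* On level $0$, set $\mu_e=f_e$. For a segment $s$ of positive level, let $\mu_s$ be the element of least modulus in the convex hull of the numbers $f_e$ and $d_v$ met along $s$. Then $\mu_s=0$ on $\mathcal S_L$. If $s'\succ s$, then $\mu_{s'}$ lies between $0$ and $\mu_s$. Define
$$
c_s=\mu_s-\sum_{s'\succ s}\frac{q_{s'}}{q_s}\mu_{s'},\qquad z_s=q_sc_s .
$$
The sum over the levels telescopes and gives $(Bz)_e=w_ef_e$. Thus $Bz=\hat w-w$, and $z$ is a circulation.

For every $e\in s$, the number $c_s$ lies between $0$ and $f_e$. Since $\psi_e$ is convex and vanishes at $0$,
$$
\psi_e(\theta c_s)\le\tfrac12\psi_e(2\theta c_s)\le\theta\,\frac{c_s}{f_e}\,\psi_e(f_e),
$$
where all terms are zero if $f_e=0$. By (3.2), the terms of $\mathcal M(\theta z)$ involving $\psi$ add up to at most
$$
\theta\sum_ew_e\psi_e(f_e)=\theta\big(J(\hat w)-J(w)-\sigma D\big).
$$
It remains to prove that
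$$
\sum_sq_sh_s(\theta c_s)\le\theta D.\tag{4.7}
$$

*Step 2: increments of $d$.* Let $\xi_e=\hat\pi_e/\pi_e-1$. Then $D=\sum_ew_er_{e^-}h(\xi_e)$, and the vector $a_e=f_e-d_{e^-}=r_{e^-}\xi_e$ is centered. By (3.3),
$$
\sum_ew_e\min(a_e^2,\Lambda|a_e|)\le3\Lambda D.\tag{4.8}
$$
Split $a$ according to whether $|a_e|\le\Lambda$ or not, and subtract from each part its conditional mean given $e^-$. This gives $a=a^1+a^2$, with $a^1$ centered and
$$
\sum_ew_e(a^1_e)^2\le3\Lambda D,\qquad\sum_ew_e|a^2_e|\le6D .
$$
The formula $D=\sum_e\hat w_e\ln(\hat w_e/w_e)-\sum_vm_{\hat w}(v)\ln r_v$ is invariant under time reversal. The vector $b_e=f_e-d_{e^+}$ therefore has a decomposition $b^1+b^2$ with the same bounds, in which $b^1$ is centered for the reversed chain.

Let $\iota_s$ be the increment of $d$ between the two ends of $s$. We have $|\iota_s|\le\Lambda$ and $\iota_s=X_s+Y_s$, where
$$
X_s=\sum_{e\in s}(a^1_e-b^1_e),\qquad Y_s=\sum_{e\in s}(a^2_e-b^2_e).
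$$
From $\iota_s^2\le|\iota_sX_s|+\Lambda|Y_s|$ we deduce that $\iota_s^2\le X_s^2+2\Lambda|Y_s|$. Denote by $|\cdot|_j$ the norm of $L^2(\mathcal S_j,q)$. By (4.2) and the orthogonality of martingale increments, $|X|_j^2\le24\Lambda D$. By (4.1), $\sum_{\mathcal S_j}q_s|Y_s|\le12D$. Hence
$$
|\iota|_j\le7\sqrt{\Lambda D}\qquad\text{for every }j.
$$

*Step 3: oscillations.* Let $o_s$ be the largest deviation of $d$, along $s$, from its value at the first vertex. If $s$ has halves $s_1$ and $s_2$, then $o_s\le\max(o_{s_1},o_{s_2})+|\iota_{s_1}|$. Thus $|o|_{j+1}\le|o|_j+|\iota|_j$. Since $|o|_0=|\iota|_0$, we get $|o|_j\le7p\sqrt{\Lambda D}$. Set
$$
\omega_s=2o_s+\max_{e\in s}\min(|a_e|,\Lambda).
$$
By (4.1) and (4.8), $|\omega|_j\le16p\sqrt{\Lambda D}$.

Let $v$ be a vertex of a segment $s'$ of positive level. The distance $|\mu_{s'}-d_v|$ is at most $|d_v|\le\Lambda$, and at most $2o_{s'}+\max_{e\in s'}|a_e|$. It is thus at most $\omega_{s'}$. If $v$ belongs to a half $s$ of $s'$, itself of positive level, then $\mu_s$ lies between $\mu_{s'}$ and $d_v$. Hence $|\mu_s-\mu_{s'}|\le\omega_{s'}$.

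Set $\tilde c_s=c_s$ on the positive levels, and
$$
\tilde c_e=c_e-a_e=\sum_{s'\succ e}\frac{q_{s'}}{w_e}(d_{e^-}-\mu_{s'})
$$
on level $0$. We have $|\tilde c_s|\le\Lambda$. Each segment has two halves, so Jensen's inequality gives
$$
\sum_sq_s\tilde c_s^2\le2\sum_{j=1}^L|\omega|_j^2\le512\,p^3\Lambda D.\tag{4.9}
$$

*Step 4: conclusion.* We first check that
$$
h(\tau\xi)\le\tau(1-1/\nu)h(\xi)\qquad\text{for }0\le\tau\le\tfrac12,\quad0\le1+\xi\le1/\underline w.\tag{4.10}
$$
By convexity, $h(\tau\xi)\le2\tau h(\xi/2)$. The function $k(\xi)=h(\xi)-2h(\xi/2)$ satisfies $k(0)=k'(0)=0$, and $k''=h''/(2+\xi)\ge h''/3$ for $\xi\le1$. For $1\le\xi\le1/\underline w-1$, we have $k'\ge\ln(4/3)\ge h'/\nu$. Hence $k\ge h/\nu$, which proves (4.10).

We apply (4.10) with $\tau=2\theta r_{e^-}$ and $\xi=\xi_e$. With (3.3), we obtain
$$
h(\theta c_e)\le\tfrac12h(2\theta a_e)+\tfrac12h(2\theta\tilde c_e)\le\theta(1-1/\nu)\,r_{e^-}h(\xi_e)+2\theta^2\tilde c_e^2 .
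$$
On the positive levels, $|\theta c_s|\le1/2$. By (4.9), the left-hand side of (4.7) is therefore at most
$$
\theta(1-1/\nu)D+2048\,\theta^2p^3\Lambda D=\theta D .\qquad∎
$$

## 5 Numerical methods

In Sections 5.1 to 5.3, $J$ is given by (4.6). The functions $g_e$ are convex and polynomially Lipschitz on $[0,1]$, and their derivatives are computable in $O(1)$ operations. Separable convex flow problems are solved with Lemma A.1.

### 5.1 Bounded densities

**Proposition 5.1.** *Let $W'=\{w\in W\mid\eta\le m_w\le\Lambda\eta\text{ for }t\ge1\}$. Assume that a flow $w^0\in W'$ is given, and that $\Lambda$, $1/\eta$ and $1/w^0$ are polynomial. The minimizer of $J$ on $W'$ can be computed with high accuracy in $\tilde O(\Lambda N^{1+o(1)})$ operations, with probability at least $1-R^{-c}$, for any constant $c$.*

*Proof.* Let $\zeta$ be small. We restrict the domains of the $g_e$ so as to impose the bounds defining $W'$, together with $\zeta w^0\le w\le1$. This changes the optimal value by at most $\zeta R^{O(1)}$. Let $\hat w$ be the new minimizer. Any feasible flow $w$ satisfies $m_{\hat w}\le\Lambda m_w$. We iterate the following procedure.

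**Algorithm 2 (Multiscale step).**

1. Run Algorithm 1 on the flow $w^k$.
2. Replace each $\psi_e$ by the majorant $\psi_e^\sharp$ of the Appendix, with a common small step. Let $\mathcal M^\sharp$ be the resulting model.
3. Compute a circulation $z$ which minimizes $\mathcal M^\sharp$ with high accuracy.
4. Set $w^{k+1}=w^k+Bz/p$.

The functions $\psi_e^\sharp$ share the same $O(\ln R)$ breakpoints. The slopes of $\sum_{e\in s}\psi_e^\sharp$ are thus obtained by adding those of the two halves of $s$, and its domain by intersecting two intervals. Each segment costs $\tilde O(1)$ operations, whatever its length. All arc costs are polynomially Lipschitz on their domains. By Lemmas 4.1 and A.1, an iteration costs $\tilde O(N^{1+o(1)})$.

Assume that (4.2) holds at every iteration. Since $\mathcal M\le\mathcal M^\sharp$, Proposition 4.3 shows that $w^{k+1}$ is feasible. Propositions 4.3 and 4.4, with (A.1), give
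$$
J(w^{k+1})-J(\hat w)\le(1-\theta/p)\big(J(w^k)-J(\hat w)\big)+\epsilon,
$$
with $\epsilon$ small. We have $p/\theta=\tilde O(\Lambda)$, so $\tilde O(\Lambda)$ iterations suffice. Proposition 4.2 and a union bound give the probability of success. ∎

### 5.2 Bounded congestion

In the next result the density may be arbitrarily close to zero.

**Proposition 5.2.** *Let $J(w)=\sigma H(w)+\langle\beta,w\rangle+\sum_{t\ge1,x}G_{t,x}(m_w(t,x))$. Assume that the derivatives $G'_{t,x}$ are polynomially Lipschitz and bounded in modulus by $\bar\gamma(t)$. Let $K=1+\sigma^{-1}\sum_t\bar\gamma(t)\le T$. The minimizer $w^\circ$ of $J$ on $W$ can be computed with high accuracy in $\tilde O(KN^{1+o(1)})$ operations, with the same probability as above.*

*Proof.* Let $w[\gamma]$ be the best response to $\gamma$. We consider the concave dual criterion
$$
\mathcal D(\gamma)=\min_{w\in W}\big\{\sigma H(w)+\langle\beta,w\rangle+\langle\gamma,m_w\rangle\big\}-\sum G^\star(\gamma)
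$$
on the product $\mathcal I$ of the intervals $G'_{t,x}([0,1])$. It is polynomially Lipschitz there. Its maximum is $J(w^\circ)$, attained at $\gamma^\circ=G'(m_{w^\circ})$. The Fenchel-Young inequality and Lemma 3.1 give
$$
\mathcal D(\gamma^\circ)-\mathcal D(\gamma)\ge\tfrac\sigma2\|w[\gamma]-w^\circ\|^2.\tag{5.1}
$$

*Step 1: a trust region.* Given $\gamma^k\in\mathcal I$, consider the box $|\gamma-\gamma^k|\le\bar\gamma/K$. Let $G_k'$ be the projection of $G'$ on this box. Let $w^+$ minimize the criterion in which $G$ is replaced by a primitive $G_k$, and set $\gamma^+=G_k'(m_{w^+})$. Then $w^+=w[\gamma^+]$. Moreover $\gamma^+\in\mathcal I$, since it lies between $\gamma^k$ and $G'(m_{w^+})$.

Choose $\tilde m$ with $G'(\tilde m)=\gamma^+$, and with $\tilde m=m_{w^+}$ in the coordinates where the projection is inactive. For every $\gamma\in\mathcal I$ in the box, the monotonicity of $G'$ gives
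$$
\mathcal D(\gamma)-\mathcal D(\gamma^+)\le\langle m_{w^+}-\tilde m,\gamma-\gamma^+\rangle\le0 .
$$
We may take $\gamma=\gamma^k+(\gamma^\circ-\gamma^k)/(2K)$. By concavity, passing from $\gamma^k$ to $\gamma^+$ multiplies the dual gap by at most $1-1/(2K)$.

*Step 2: computation of $w^+$.* The costs of a path for $\gamma^k$ and for $\gamma^+$ differ by at most $\sigma$. By (3.1), the ratio of $m_{w^+}$ to $m_{w[\gamma^k]}$ lies in $[\mathrm e^{-2},\mathrm e^2]$. We apply Proposition 5.1 with
$$
w^0=(1-\zeta)w[\gamma^k]+\zeta\bar w,\qquad\eta=\mathrm e^{-2}m_{w^0},\qquad\Lambda=\mathrm e^4,
$$
where $\zeta$ is small. The set $W'$ contains $(1-\zeta)w^++\zeta\bar w$. We thus obtain a flow $w$ which approximates $w^+$ with high accuracy, in $\tilde O(N^{1+o(1)})$ operations.

The point $\gamma^{k+1}=G_k'(m_w)$ belongs to $\mathcal I$ and approximates $\gamma^+$ with high accuracy. After $\tilde O(K)$ iterations the dual gap is small, and we conclude with (5.1). ∎

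### 5.3 General case

**Proposition 5.3.** *The minimizer of $J$ on $W$ can be computed with high accuracy, deterministically, in $\tilde O(TN^{1+o(1)})$ operations.*

*Proof.* We restrict the problem to the flows $w\ge\zeta\bar w$, with $\zeta$ small, and denote its minimizer by $\hat w$. Let
$$
\mathcal K(w,w')=\sum_{t=1}^{T-1}\mathrm{KL}\big(m_w(t,\cdot)\,|\,m_{w'}(t,\cdot)\big).
$$
In $J+\sigma\mathcal K(\cdot,w^k)$ the terms $m\ln m$ cancel, and what remains is convex and separable. Lemma A.1 gives a highly accurate feasible approximation $w^{k+1}$ of its minimizer $w^+$. By Lemma 3.1, this criterion remains convex after subtraction of $\sigma(1+1/T)\sum m\ln m$. The optimality of $w^+$ therefore yields
$$
J(w^+)-J(\hat w)+\sigma(1+1/T)\,\mathcal K(\hat w,w^+)\le\sigma\mathcal K(\hat w,w^k).
$$
The function $\mathcal K(\hat w,\cdot)$ is polynomially Lipschitz on the restricted set. Hence $\mathcal K(\hat w,w^k)$ is divided by at least $1+1/T$ at each iteration, up to a small error. It is small after $\tilde O(T)$ iterations, and so is $J(w^+)-J(\hat w)$, by the same inequality. ∎

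### 5.4 Price and residuals

*Proof of Theorem 2.3.*

*Step 1: regularization.* Let $\delta$ be small, and let $F_\delta$ and $\phi_\delta$ be the Moreau envelopes of $F$ and $\phi$. Their derivatives are $1/\delta$-Lipschitz and are given by the proximity operators. Recall that $\gamma=F_\delta'(m)$ if and only if $\gamma\in\partial F(m-\delta\gamma)$. In cases (a) and (b), set $G'=F_\delta'$. In case (c), let $G'$ be the projection of $F'_\delta$ on $[-\bar\gamma,\bar\gamma]$. In all cases, $G'(m^*+\delta\gamma^*)=\gamma^*$. We normalize $G$ and $\phi_\delta$ so that they vanish at $0$.

Let $J(w)=\sigma H(w)+\langle\beta,w\rangle+\sum G(m_w)$, and let $w^\circ$ minimize $J(w)+\sum\phi_\delta(Aw)$ on $W$. It is the best response to
$$
z^\circ=(\gamma^\circ,P^\circ)=\big(G'(m_{w^\circ}),\phi_\delta'(Aw^\circ)\big).
$$
Since $G'$ is non-decreasing and $1/\delta$-Lipschitz, we have, in each coordinate,
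$$
(\gamma^\circ-\gamma^*)(m_{w^\circ}-m^*)\ge\delta\gamma^\circ(\gamma^\circ-\gamma^*).
$$
The analogous inequality holds for the price. The flow $w^*=m^*\pi^*$ is the best response to $z^*=(\gamma^*,P^*)$. By Lemma 3.1,
$$
\sigma\|w^\circ-w^*\|^2\le\delta\langle z^\circ,z^*-z^\circ\rangle\le\tfrac\delta4|z^*|^2 .
$$
Thus $|z^\circ|\le|z^*|$, and $w^\circ$ approximates $w^*$ with high accuracy.

*Step 2: fixed price.* In cases (a) and (c), set $W'=W$. In case (b), let $W'$ be defined by $\eta/2\le m_w\le2\Lambda\eta$. It contains $w^\circ$. To find an initial flow in it, we minimize $\sum\operatorname{dist}(m_w,[\eta,\Lambda\eta])$ with Lemma A.1, and mix the result with a small proportion of $\bar w$.

Let $w(P)$ minimize $J(w)+\langle P,Aw\rangle$ on $W'$. We have $w(P^\circ)=w^\circ$. By Propositions 5.1 to 5.3, $w(P)$ can be computed with high accuracy in $\tilde O(KN^{1+o(1)})$ operations, for any polynomial $P$. If $\phi=0$, this gives $w^\circ=w(0)$.

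*Step 3: smooth price.* Let $\tau=L_\phi/(1+\kappa)$. For two prices $P,P'$ and $y=w(P)-w(P')$, Lemma 3.1 and the definition of $\kappa$ give
$$
-\langle P-P',Ay\rangle\ge\sigma\|y\|^2\ge\tau|Ay|^2 .
$$
Hence $P\mapsto P+\tau Aw(P)$ is non-expansive. The function $\phi_\delta^\star$ is $1/L_\phi$-strongly convex. The map
$$
P\mapsto\operatorname{prox}_{\tau\phi_\delta^\star}\big(P+\tau Aw(P)\big)
$$
is therefore a contraction of ratio $(1+\kappa)/(2+\kappa)$. Its fixed point is $P^\circ$. Starting from $P=0$, we obtain $P^\circ$ and $w^\circ$ after $\tilde O(1+\kappa)$ highly accurate evaluations of this map.

*Step 4: arbitrary price.* We use case (a). The function
$$
\Psi(P)=\min_{w\in W}\big\{J(w)+\langle P,Aw\rangle\big\}+\sum_t\min_{|d|\le R}\big\{\phi_\delta(t,d)-P(t)d\big\}
$$
is concave and polynomially Lipschitz on $\mathbb R^T$. As in (5.1), $\Psi(P^\circ)-\Psi(P)\ge\frac\sigma2\|w(P)-w^\circ\|^2$. It is evaluated with Proposition 5.3 and bisection.

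By [14, Theorem 4.3.13], a convex function given by an approximate evaluation oracle can be approximately minimized on a box in oracle-polynomial time. We apply this to $-\Psi$, on a polynomial box containing $P^\circ$. The number of calls, the numbers of digits involved and the additional work are polynomial in $T$ and $\ln R$. We obtain $w^\circ$ in $\tilde O(T^{O(1)}N^{1+o(1)})$ operations.

*Step 5: residuals.* Let $\tilde w$ be the computed approximation of $w^\circ$, with an accuracy chosen after $\delta$. Set $\gamma=G'(m_{\tilde w})$ and $P=\phi_\delta'(A\tilde w)$, and solve (i)-(iii). By Lemma 3.1, the best response is a polynomially Lipschitz function of $(\gamma,P)$. Hence $m\pi$ approximates $w^\circ$, and thus $w^*$, with high accuracy.

We have $A\tilde w-\delta P\in\partial\phi^\star(P)$. In the coordinates where $\gamma=F_\delta'(m_{\tilde w})$, we also have $m_{\tilde w}-\delta\gamma\in\partial F^\star(\gamma)$. These residuals are small, since $|z^\circ|\le|z^*|$.

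It remains to consider, in case (c), a coordinate where $F_\delta'(m_{\tilde w})>\bar\gamma=\gamma$; the opposite case is symmetric. Set $m'=m_{\tilde w}-\delta F'_\delta(m_{\tilde w})$. The graph of $\partial F$ contains $(m^*,\gamma^*)$ and $(m',F_\delta'(m_{\tilde w}))$, and $\gamma^*\le\gamma$. By maximal monotonicity, it contains a point $(m'',\gamma)$ with $m^*\le m''\le m'\le m_{\tilde w}$. This residual is thus small as well, which concludes the proof. ∎

## 6 Examples

### 6.1 Example 1: second-order games

Let every $S_t$ be the periodic grid of step $\Delta_x$ in dimension $d$, and let $\Delta_t=1/T$, with $T=\lceil2\sigma d/\Delta_x^2\rceil$. Let $\pi^0$ be the random walk which moves to each neighbor with probability $\sigma\Delta_t/(2\Delta_x^2)$ and otherwise stays in place. We take $\phi=0$ and
$$
\beta=-\sigma\ln\pi^0,\qquad F(t,x,m)=\Delta_t\Delta_x^d\,f(t,x,m/\Delta_x^d),
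$$
with $f$ convex in its last variable. This game is a formal discretization of
$$
-\partial_tu-\tfrac\sigma2\Delta u+\tfrac12|\nabla u|^2\in\partial f(t,x,m),\qquad\partial_tm-\tfrac\sigma2\Delta m-\operatorname{div}(m\nabla u)=0 .
$$
The number $N$ is $2d+1$ times the number of space-time grid points. The constant $K$ is independent of the mesh in each of the following situations.

- The function $f$ is $C$-Lipschitz in $m$, that is, the coupling is bounded, monotone and possibly discontinuous. Then $K\le1+C/\sigma$.
- The hard constraints confine the density to $[\underline m,\overline m]$, with $\underline m>0$. Then $K\le\overline m/\underline m$. Arbitrary further bounds may be imposed at each point.
- There is only an upper constraint, but the equilibrium density has a known uniform lower bound, or the congestion has a known bound with $\sum_t\bar\gamma(t)=O(1)$. The latter allows the congestion to concentrate at a few given times, as observed in [6, Section 7.1].

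If $R$ is polynomial in $N$, the total cost is then $N^{1+o(1)}$. This is optimal up to the factor $N^{o(1)}$, since the output has size $N$.

### 6.2 Example 2: quadratic running cost

We show that the entropy plays an essential role. Let $M\in[0,1]^{r\times k}$ have an entry equal to $1$ in each row, and assume that $Mx=b$ has a solution in $[1,2]^k$. Any feasible system of linear inequalities with bounded variables takes this form, with a proportional number of non-zero coefficients. It suffices to add slack variables, to rescale, and to replace $-x_j$ by $x_j'-3$, with $x_j+x'_j=3$.

**Proposition 6.1.** *Let $0<\zeta\le1/(8k)$. There exists a game with $T=2$, $\phi=0$ and running costs of the form $|\rho-\rho^0(t,x)|^2$, such that:*

1. *$N$ is proportional to $k$ plus the number of non-zero entries of $M$;*
2. *for $t\ge1$, each $F(t,x,\cdot)$ is the indicator function of an interval $[\eta,\eta']$, with $\zeta/(4r)\le\eta\le\eta'\le2\eta$;*
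3. *there is a solution with $|\gamma|\le32r/\zeta$;*
4. *for every solution, $x_j=m(1,j)/\zeta$ defines a point of $[1,2]^k$ with $|Mx-b|_\infty\le24\,rk^2\sqrt\zeta$.*

*Proof.* Let $S_0=\{o\}$, $S_1=\{o,1,\dots,k\}$ and $S_2=\{o,1,\dots,r\}$. All transitions to $o$ are admissible, as well as $(0,o,j)$, and $(1,j,i)$ when $M_{ij}>0$. Let $\rho^0(t,o)$ be the Dirac mass at $o$. Let $\rho^0(1,j)$ give the mass $M_{ij}/(4r)$ to $i$ and the rest to $o$. The constraints are
$$
m(1,j)\in[\zeta,2\zeta],\qquad m(2,i)=\zeta b_i/(4r),\qquad m(t,o)\in[\tfrac12,1].
$$
With $s_i=\sum_jM_{ij}$, we have $1\le s_i\le b_i\le2s_i$. Points 1 and 2 follow.

The constraints remain feasible if each interval is shifted by at most $\zeta/(8r)$. Indeed, $b_i$ becomes some $b_i'\in[\frac12,3s_i]$. One can then take $m(1,j)=3\zeta/2$ and send $\zeta M_{ij}b_i'/(4rs_i)$ from $j$ to $i$. The value of the potential problem is a convex function of the shift, with values in $[0,4]$. It thus has a subgradient at $0$ bounded by $32r/\zeta$. This provides a multiplier $\gamma$, and a solution of the game as in [6, Section 5].

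A solution of $Mx=b$ gives a feasible flow of cost at most $8k^2\zeta^2$, by taking $m(1,j)=\zeta x_j$ and $\pi(1,j,\cdot)=\rho^0(1,j)$. Any equilibrium minimizes the potential, so it satisfies $\zeta|\pi(1,j,\cdot)-\rho^0(1,j)|^2\le8k^2\zeta^2$. Therefore
$$
|(Mx-b)_i|=4r\Big|\sum_jx_j\big(\rho^0(1,j)(i)-\pi(1,j,i)\big)\Big|\le8rk^2\sqrt{8\zeta}\le24\,rk^2\sqrt\zeta .\qquad∎
$$

These games satisfy both (a) and (b) with $K=2$. An analogue of Theorem 2.3 for quadratic running costs would therefore solve general sparse linear programs with bounded variables, with high accuracy, in almost linear time.

## Appendix: separable convex flows

We use the following result [7, Theorem 1.1]. On a graph with $M$ arcs, with integer demands and capacities bounded by $U$ and integer costs bounded by $C$, an exact minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\log U\log C$. The passage from linear to convex costs is classical [8, 17]. We give the version that we need.

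Let $k$ be convex and $C$-Lipschitz on an interval containing $0$, with $k(0)=0$, and let $k=+\infty$ elsewhere. Extend a selection $k'$ of its subgradients by constants outside the interval. Given a step $\epsilon>0$, let $k^\sharp$ be the piecewise affine function with the same domain, with $k^\sharp(0)=0$ and with breakpoints $0$ and $\pm2^i\epsilon$, $i\ge0$. Its slope on each piece is the value of $k'$ at the endpoint farthest from $0$. This function is convex, and a comparison of derivatives gives
$$
k(y)\le k^\sharp(y)\le\tfrac12k(2y)+2C\epsilon.\tag{A.1}
$$

**Lemma A.1.** *Consider a graph with a polynomial number $M$ of arcs. Each arc has a convex cost, polynomially Lipschitz on a compact interval of polynomial length, with subgradients computable in $\tilde O(1)$ operations. Given a feasible vector, one can compute a feasible vector with the same divergence, whose cost is minimal with high accuracy, in $\tilde O(M^{1+o(1)})$ operations.*

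*Proof.* After a translation, the given vector is $0$ and we look for a circulation. Let $\epsilon$ be small, and round the intervals inwards to $\epsilon\mathbb Z$. An optimal circulation of the original problem is a sum of at most $M$ cycles which agree with it in sign. Rounding their weights down to $\epsilon\mathbb Z$ gives a circulation $\hat z$, feasible for the rounded intervals and optimal up to $\epsilon R^{O(1)}$.

Let $z$ be a feasible circulation with values in $\epsilon\mathbb Z$. On each arc, let $k$ be the variation of the cost around $z$. Replace it by $k^\sharp$ and round the slopes down to $\epsilon\mathbb Z$. After scaling, we obtain a minimum-cost flow problem with $O(M\ln R)$ arcs and polynomial integer data. We add an integral optimal solution, scaled back, to $z$.

This solution is at least as good as $(\hat z-z)/2$. By (A.1), the difference between the costs of $z$ and $\hat z$ is at least halved, up to an error $\epsilon R^{O(1)}$. We repeat this $O(\ln R)$ times. ∎
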